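# The Compact Genetic Algorithm Is Universal and Its Convergence Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**
The compact Genetic Algorithm (cGA) is among the simplest Estimation of Distribution Algorithms. For a small learning step it is approximated by an Ordinary Differential Equation (ODE). It has been argued that, on injective functions, this ODE has no cyclic or chaotic behavior and the algorithm converges to a local maximum. We show that both the ODE and the algorithm can be programmed, even on injective functions with a single local maximum. Every polynomial vector field with rational coefficients occurs, up to a change of time, on an invariant subspace of the ODE through the standard initial configuration. The success probability of the stochastic algorithm can be made to follow the output of any bounded system of this kind, read at a time of the order of the logarithm of the population size. Consequently, on one fixed function this probability oscillates between zero and one as the population grows. It is undecidable whether it tends to zero or to one, and the population size required for success has no computable bound.

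## 1 Introduction

Estimation of Distribution Algorithms (EDAs) replace the population of a genetic algorithm by a probabilistic model. The compact Genetic Algorithm (cGA) keeps one probability for each bit (Harik et al., 1999). It samples two solutions and moves the probabilities by a learning step $\alpha$ toward the better one, so that $1/\alpha$ plays the role of the population size. Two basic questions are on which functions the cGA converges to a maximum once the population is large enough, and how large the population must be.

Much is known for particular functions; see the survey (Krejca and Witt, 2018). There are runtime bounds for linear functions (Droste, 2006) and jump functions (Doerr, 2021), sharp results on neutral bits (Doerr and Zheng, 2020), and estimates of the success probability on monotone functions (Rastegar, 2011). In (Ollivier et al., 2017), the cGA is identified as a natural gradient method. The monotonicity theorem of that paper concerns truncation selection and does not cover the ODE of the cGA.

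General injective functions are treated in (Rastegar and Hariri, 2006), which is our starting point. Rastegar and Hariri derive the ODE and show that its stable vertices are the local maxima. They then ask whether cyclic or chaotic behavior is possible, conclude that the cGA always converges to a local maximum, and propose computing convergence rates and basins of attraction. Two steps toward this conclusion are invalid: their equation (22) moves an absolute value inside a sum, and their equation (36) takes a continuous vector field to be a gradient.

We show that the conclusion cannot be repaired by any effective characterization of the functions for which it holds. All functions below are injective and have exactly one local maximum.

1. Every rational polynomial vector field embeds exactly, up to a change of time, in the ODE of the cGA. For example, the Lorenz attractor occurs for a function of 158 bits (Theorem 1).
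2. The dependence of the success probability on $\alpha$ can be programmed (Theorem 2). For one fixed function, it has lower limit 0 and upper limit 1 as $\alpha\to0$ (Theorem 3).
3. From a Diophantine equation one can compute a function on which the success probability tends to 1 if the equation is solvable, and to 0 otherwise (Theorem 4). Hence convergence is undecidable, and no computable rule gives a sufficient population size (Corollary 1).

The closest earlier results known to us are the universality and Turing completeness of the replicator equation in matrix games (Andrade et al., 2021) (Andrade et al., 2022). The latter builds on work on polynomial ODEs (Graça et al., 2008) (Cardona et al., 2022). Those results concern a deterministic flow whose payoffs and initial point can be chosen. Here the only choice is one ranking of finitely many strings, the initial point is fixed, and Theorems 2–4 concern the stochastic algorithm itself.

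We borrow three ideas. Cancelling rankings in pairs goes back to (McGarvey, 1953). The logarithmic escape time from an unstable equilibrium is classical (Kifer, 1981). Encoding Diophantine equations by sines is due to (Richardson, 1968), with refinements in (Matiyasevich, 1993) and (Laczkovich, 2003). The main new ingredient is a function whose bits act as fair coins for a long time and then all converge to the maximum.

Section 2 recalls the algorithm. Section 3 gives the definitions and two general lemmas. Section 4 contains the constructions and the theorems, and Section 5 concludes.

## 2 The Compact Genetic Algorithm

We write bits as $\pm1$ and replace the probability vector $p$ by the vector of means $u=2p-1\in[-1,1]^n$, called the configuration. The learning step is $\alpha=1/(2N)$ for a positive integer $N$. Figure 1 gives the algorithm for maximizing an injective function $g:\{\pm1\}^n\to\mathbb R$.

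> *Step 1.* Put $k=0$ and $u(0)=0$.
>
> *Step 2.* Draw independent $X,Y\in\{\pm1\}^n$, each having independent entries with means $u_i(k)$.
>
> *Step 3.* Put $u(k+1)=u(k)+\alpha(X-Y)\,\mathrm{sgn}(g(X)-g(Y))$.
>
> *Step 4.* Increase $k$ and return to Step 2.

Figure 1: The cGA in $\pm1$ notation

This is the original algorithm, without margins, so a coordinate that reaches $\pm1$ stays there. Only the ranking induced by $g$ matters. We may therefore take $g$ to be integer valued and give it to an algorithm as a finite table.

## 3 Problem Formulation

We write $|\cdot|$ for the maximum norm, $\mathbf 1$ for the all-ones vector, and $\ell=\ln(1/\alpha)$. Asymptotic statements refer to $\alpha\to0$ with $g$ fixed, and "w.h.p." means with probability tending to 1. Constants may depend on $g$ unless they are called absolute.

**Definition 1.** A function is *unimodal* if it is injective and every string other than its maximum can be improved by flipping one bit.

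**Definition 2.** The *success probability* $\Gamma_g(\alpha)$ is the probability that $u(k)$ eventually equals the maximizer of $g$. For unimodal $g$, this is also the probability of converging to a local maximum.

**Definition 3.** A *program* is a polynomial vector field $P$ on $\mathbb R^q$ with rational coefficients such that the solution of $\xi'=P(\xi)$, $\xi(0)=0$, stays in $[-\frac12,\frac12]^q$ for all $t\ge0$. Its *output* is $\xi_1(t)$.

Auxiliary variables $\eta$ with rational initial values and range in $[-1,1]$ may also be used in a program, since they can be replaced by $(\eta-\eta(0))/4$.

The ODE of the cGA is $u'=f(u)$, where $f(u)=E[(X-Y)\,\mathrm{sgn}(g(X)-g(Y))]$. The equation

$$u(k)=\alpha\sum_{j<k}f(u(j))+M(k) \tag{1}$$

defines a martingale $M$. Let $h_i(u)$ be the expectation of $\mathrm{sgn}(g(X)-g(Y))$ when we set $X_i=1$, $Y_i=-1$ and sample the other entries as usual. It is a polynomial that does not involve $u_i$.

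**Lemma 1.** We have $f_i=(1-u_i^2)h_i$. The increment of a linear form $\sum c_iu_i$ in one iteration has conditional second moment $2\alpha^2\sum c_i^2(1-u_i^2)$. For every bounded stopping time $k_0$,

$$\Pr\Big(\max_{k\le K}|M(k_0+k)-M(k_0)|>\nu\Big)\le 2n\alpha^2K/\nu^2. \tag{2}$$

**Proof.** Each of the two ways to have $X_i\ne Y_i$ has probability $(1-u_i^2)/4$ and contributes $2h_i$. The squared increment of the linear form is $\alpha^2(\sum c_i(X_i-Y_i))^2$, whichever sample wins, and the summands are independent and centered. Doob's inequality gives (2). ◇

**Lemma 2.** Fix a set $I$ of positions, $v\in\{\pm1\}^I$, $\mu>0$ and $0<b_0<b_1<1$. Let $k_0$ and $\sigma$ be bounded stopping times. Suppose that $v_ih_i(u(k))\ge\mu$ for all $i\in I$ whenever $k_0\le k<\sigma$ and $\min_I v_iu_i(k)\ge b_0$. Put $K=\lceil2\ell/(\mu\alpha)\rceil$. Then w.h.p. the following implication holds: if $\min_I v_iu_i(k_0)\ge b_1$ and $\sigma>k_0+K$, then $u_i(k_0+K)=v_i$ for all $i\in I$.

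**Proof.** By (2), w.h.p. $M$ moves by less than $b_1-b_0$ during these $K$ iterations. Since the drift points toward $v$, the minimum then stays at least $b_0$. While it does, and before $\sigma$, the quantity $1-v_iu_i$ shrinks in expectation by a factor of at most $1-\alpha\mu$ per iteration. Its expectation after $K$ iterations, restricted to this event, is therefore at most $\alpha^2$. It is either zero or at least $2\alpha$, so Markov's inequality completes the proof. ◇

## 4 Analysis of the Compact Genetic Algorithm

The analysis has three stages. We first construct bits that serve as fair coins. We then use the coins to average rankings of further bits, which lets us prescribe the ODE. Finally, we build a timer that reads the state of a simulated system and turns it into success or failure.

### 4.1 A Source of Fair Coins

Fix an even $d\ge12$ and put $m=12d+2$. Write a string $w\in\{\pm1\}^m$ as $(z,a,b)$, where $a$ and $b$ are single bits. Cut $z$ into four consecutive *sections*, and cut each section into three *blocks* of $d$ bits. The *parity* of a block is the product of its bits. The *key* $\kappa_r\in\{\pm1\}$ is the majority of the three parities in section $r$.

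Let $(s,t)=(a,b)$ if $\kappa_1=1$, and $(s,t)=(b,a)$ otherwise. Put

$$(e,e')=\begin{cases}(\kappa_3t,\ s)&\text{if }\kappa_2=1,\\ (\min(\kappa_3,\kappa_4)\,s,\ \kappa_3t)&\text{if }\kappa_2=-1.\end{cases}$$

Let $g_0$ rank the strings in the lexicographic order of the vectors

$$(\kappa_1,\kappa_2,\kappa_3,\kappa_4,\ e,\ e',\ abz_1,\dots,abz_{12d}). \tag{3}$$

**Lemma 3.** The function $g_0$ is unimodal, with maximizer $\mathbf 1$.

**Proof.** The vector (3) determines $w$, and it is all ones for $w=\mathbf 1$. Let $w\neq\mathbf 1$.

If some section has exactly one block of parity 1, a flip in another of its blocks raises its key. If some section has no such block, then it contains both bit values because $d$ is even. Flipping one of its bits with $abz_i=-1$ preserves all keys and improves (3).

Otherwise all keys are 1 and $(e,e')=(b,a)$. If $a$ or $b$ is $-1$, flip it. If $a=b=1$, take a section containing a $-1$ and flip such a bit, choosing it in a block of parity $-1$ if there is one. The key remains 1, so (3) improves. ◇

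**Lemma 4.** The drift of $g_0$ has the following properties.

1. Every $h_i$ is positive on $(0,1]^m$.
2. Put $R=u_a^2+u_b^2$. There are constants $c_i\in(0,1]$ such that, with errors $O(R|u|+|u|^{11})$,

$$f_a\approx u_b^2/128,\qquad f_b\approx u_a^2/128,\qquad f_i\approx c_iu_au_b\quad(i\text{ in }z). \tag{4}$$

**Proof.** We split $h_i$ according to the first entry of (3) at which $X$ and $Y$ differ. A case contributes zero if exchanging some bits other than $i$ between $X$ and $Y$ preserves the case and reverses the outcome.

If the parities of section $r$ have means $\bar\chi_1,\bar\chi_2,\bar\chi_3$, its key has mean
$$\bar\kappa_r=(\bar\chi_1+\bar\chi_2+\bar\chi_3-\bar\chi_1\bar\chi_2\bar\chi_3)/2.$$
This is $O(|u|^d)$, and it is positive on $(0,1]^m$.

*The bits $a$ and $b$.* A difference in the keys contributes zero. All keys tie with probability $Z=\prod_r(1+\bar\kappa_r^2)/2$. Given this event, they are independent with means $\gamma_r=2\bar\kappa_r/(1+\bar\kappa_r^2)$. Considering the roles $s$ and $t$ separately gives

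$$h_a=Z\Big[\tfrac{1+\gamma_1}2U_s(u_b)+\tfrac{1-\gamma_1}2U_t(u_b)\Big],\qquad h_b=Z\Big[\tfrac{1-\gamma_1}2U_s(u_a)+\tfrac{1+\gamma_1}2U_t(u_a)\Big],$$

where

$$U_s(v)=\tfrac{1+\gamma_2}2\cdot\tfrac{1+v^2}2+\tfrac{1-\gamma_2}2\Big(\tfrac{(1+\gamma_3)(1+\gamma_4)}2-1\Big),\qquad U_t(v)=\gamma_3\Big(\tfrac{1+\gamma_2}2+\tfrac{1-\gamma_2}2\cdot\tfrac{1+v^2}2\Big).$$

For positive $\gamma_r$ we have $U_s(v)\ge v^2/4$ and $U_t(v)>0$. When all $\bar\kappa_r$ vanish, $U_s(v)=v^2/4$, $U_t=0$ and $Z=1/16$. This proves both claims for $a$ and $b$.

*A bit $i$ in section $r$.* A first difference at another key, at $(e,e')$, or in another section contributes zero. Let $T$ be the event $\kappa_r(X)=\kappa_r(Y)$, and let $j$ be the first position in section $r$ with $X_j\ne Y_j$. Then

$$h_i=Z_rA+u_au_bZ_r'B,\qquad A=\tfrac12E[\kappa_r(X)-\kappa_r(Y)],\qquad B=E[X_j1_T]. \tag{5}$$

Here $Z_r$ is the probability that the earlier keys tie. The number $Z_r'\in(0,Z_r]$ is the probability that the earlier sections are identical and the later keys tie. The factor $u_au_b$ equals $\sum_{a,b}ab\Pr(a,b)^2$. Also $A=\partial\bar\kappa_r/\partial u_i=O(|u|^{d-1})$.

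We claim that $A\ge0$ and $A+B>0$ on $[0,1]^m$. Both assertions follow from this claim. On $(0,1]^m$, the ratio $h_i/Z_r$ is a convex combination of $A$ and $A+B$ with positive weight on the latter. Moreover $A(0)=0$, so (4) holds with $c_i=Z_r'(0)B(0)>0$.

To prove the claim, condition on the set $\Delta\ni i$ of positions in the section where $X$ and $Y$ differ. The entries of $X$ in $\Delta\setminus\{i\}$ are then independent fair signs. The common entries outside $\Delta$ are independent with nonnegative means. Call the blocks $I_1\ni i$, $I_2$, $I_3$, with parities $\chi_1,\chi_2,\chi_3$.

The three pairs $(\chi_l(X),\chi_l(Y))$ are independent. Each is exchangeable, except possibly the first when $\Delta\cap I_1=\{i\}$. In that case $\chi_1(X)=-\chi_1(Y)$ has some mean $\theta\ge0$. Put $\theta=0$ in all other cases. The conditional value of $A$ is
$$A_\Delta=\theta\Pr(\chi_2(X)\ne\chi_3(X))\ge0.$$
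For the conditional value $B_\Delta$ there are four cases.

- If $j=i$, then $B_\Delta=\Pr(T)\ge0$. For $\Delta=\{i\}$, which has positive probability, $B_\Delta=\Pr(\chi_2=\chi_3)\ge1/2$.
- Suppose $j\ne i$ and the block of $j$ contains some $j'\in\Delta\setminus\{i,j\}$. Exchanging both $j$ and $j'$ preserves all parities and reverses $X_j$. So $B_\Delta=0$.
- Suppose $j\neq i$ and $\Delta\cap I_1=\{i,j\}$. Then $\chi_1(X)=\chi_1(Y)=\omega X_j$, where $\omega$ is the product of the common entries of $I_1$. Thus $B_\Delta=E[\omega]E[\chi_11_T]$ with $E[\omega]\ge0$. If exactly one other parity differs between $X$ and $Y$, say $\chi_2$, then $T=\{\chi_1=\chi_3\}$ and $E[\chi_11_T]=E[\chi_3]/2\ge0$. Otherwise $T$ is independent of $\chi_1$ and $B_\Delta=0$.
- Suppose $j$ is the only element of $\Delta$ in another block, say $I_2$. Then $A_\Delta=\theta/2$. Let $\phi(\chi,\chi')$ be the mean of $X_j1_T$ given $(\chi_1(X),\chi_1(Y))=(\chi,\chi')$. Exchanging the bits of $I_2\cup I_3$ between $X$ and $Y$ shows that $\phi$ is antisymmetric. Also $|\phi|\le1/2$, because $X_j$ is a fair sign. Hence $B_\Delta=\theta\phi(1,-1)\ge-\theta/2$.

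Thus $A_\Delta+B_\Delta\ge0$ always, with strict inequality for $\Delta=\{i\}$. ◇

By (4), the initial configuration is stationary. The squares in (4) nevertheless force the noise to carry the algorithm away from it in one direction.

**Lemma 5.** $\Gamma_{g_0}(\alpha)\to1$.

**Proof.** Put $S=u_a+u_b$, $Q(k)=\alpha\sum_{j<k}R(j)$ and $\nu=\alpha^{1/10}$. Fix a sufficiently small constant $\delta>0$. Let $\sigma$ be the first $k$ at which $Q(k)\ge\delta$, or $|M(k)|>\nu$, or $k\ge\alpha^{-7/4}$.

*Control of the errors.* We show by induction that, for $k\le\sigma$,

$$|u(k)|\le2(Q(k)+\nu),\qquad S(k)\ge Q(k)/256-4\nu. \tag{6}$$

Whenever (6) holds, $Q=O(\sqrt R+\nu)$. The errors in (4) are then at most $C_1(R(Q+\nu)+\alpha)$, with $C_1$ independent of $\delta$. Suppose (6) holds before time $k$. Summing in (1), we find that $u_a(k)$, $u_b(k)$ and $u_i(k)$ differ by at most $C_1Q(k)^2+2\nu$ from

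$$Q_a(k)=\frac\alpha{128}\sum_{j<k}u_b(j)^2,\qquad Q_b(k)=\frac\alpha{128}\sum_{j<k}u_a(j)^2,\qquad c_i\alpha\sum_{j<k}u_a(j)u_b(j), \tag{7}$$

respectively. These three terms are at most $Q/2$ in absolute value, and $Q_a+Q_b=Q/128$. For small $\delta$, this gives (6) at time $k$.

*The time of departure.* Before $\sigma$, the expected increment of $S$ is at least $\alpha(S^2/512-2C_1\alpha)$. By Lemma 1, its second moment is at least $\alpha^2$. Put $\rho=\alpha^{1/3}$ and $\Psi(S)=2S+\sqrt{S^2+\rho^2}$. This function is convex, $1\le\Psi'\le3$, and $\Psi''\ge1/(12\rho)$ on $[-2\rho,2\rho]$. Since $S$ moves by at most $4\alpha$, the expected increment of $\Psi(S)$ is at least

$$\frac{\alpha S^2}{512}-6C_1\alpha^2+\frac{\alpha^2}{24\rho}1_{\{|S|\le\rho\}}\ \ge\ \frac{\alpha^{5/3}}{600}.$$

As $\Psi(S)$ is bounded, $E[\sigma]=O(\alpha^{-5/3})$. By Markov's inequality and (2), w.h.p. $Q(\sigma)\ge\delta$. Assume this from now on.

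*The direction of departure.* For small $\alpha$, the errors in (7) are at most $\eta=2C_1\delta^2$. If $Q_a-Q_b>2\eta$, then $u_a>|u_b|$, so $Q_a-Q_b$ decreases in the next iteration. The same holds with $a$ and $b$ exchanged. Thus $|Q_a-Q_b|\le2\eta+\alpha$, and both $u_a$ and $u_b$ are within $3\eta$ of $Q/256$.

Once $Q\ge\delta/4$, they are therefore positive and within a factor 2 of each other, so $u_au_b\ge2R/5$. Before that, we use $u_au_b\ge-R/2$. This gives $\alpha\sum_{j<\sigma}u_au_b\ge\delta/6$, and hence

$$u_a(\sigma),\,u_b(\sigma)\ge\delta/256-3\eta,\qquad u_i(\sigma)\ge c_i\delta/6-\eta.$$

For small $\delta$, all these bounds exceed a constant $b_1>0$. By Lemma 4, the $h_i$ have a positive minimum on $[b_1/2,1]^m$. Lemma 2, started at time $\sigma$, completes the proof. ◇

### 4.2 Cyclic and Chaotic Behavior

**Lemma 6.** Let $H_1,\dots,H_{n'}$ be multilinear polynomials in $n'$ variables with rational coefficients, where $H_i$ does not involve the $i$th variable. One can compute $d$, a rational $\lambda>0$, and a unimodal function $g(w,x)$ on $\{\pm1\}^m\times\{\pm1\}^{n'}$ with maximizer $\mathbf 1$, such that the following hold for $u=(u_w,u_x)$.

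1. The part $u_w(k)$ performs the cGA on $g_0$.
2. For the $i$th position of $x$, we have $h_i(u)=\lambda H_i(u_x)+O(|u_w|^2)$.

**Proof.** Clear denominators and write each $H_i$ as a sum of monomials $\pm\prod_{j\in T}u_j$, with repetitions. For each such monomial and each $\epsilon\in\{\pm1\}$, rank the strings $x$ lexicographically by

$$\Big((\epsilon x_j)_{j\in T},\ \ \pm x_i\prod_{j\in T}x_j,\ \ (\epsilon x_j)_{j\notin T\cup\{i\}}\Big).$$

In computing $h_j$ for this ranking, a difference at an earlier bit contributes zero. For $j\ne i$, therefore, $h_j$ is $\epsilon$ times the probability that the earlier bits agree. For $j=i$,
$$h_i=\pm\sum_{x_T}\Pr(x_T)^2\prod_{j\in T}x_j=\pm\prod_{j\in T}u_j.$$
Summing over the two values of $\epsilon$ leaves twice the monomial in position $i$ and zero elsewhere.

Add at least one cancelling pair of rankings, by $(\epsilon x_1,\dots,\epsilon x_{n'})$, and enough such pairs to make the total $2^{m/2}$ for an admissible $d$. Index the rankings by $\{\pm1\}^{m/2}$, giving the index $\mathbf 1$ to the ranking by $(x_1,\dots,x_{n'})$. Let $g$ compare strings first by $g_0(w)$. For equal $w$, let it compare $x$ by the ranking with index $(w_1w_2,w_3w_4,\dots,w_{m-1}w_m)$.

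Part 1 is immediate. A string with $w\ne\mathbf 1$ can be improved by Lemma 3, and a string with $w=\mathbf 1$ by flipping any $-1$ in $x$. So $g$ is unimodal.

For part 2, samples with different $w$ contribute zero. The probability that both samples have the same $w$ and select the index $(s_l)$ is

$$8^{-m/2}\prod_{l=1}^{m/2}\big[(1+u_{2l-1}^2)(1+u_{2l}^2)+4s_lu_{2l-1}u_{2l}\big]=8^{-m/2}+O(|u_w|^2).$$

Summing over the indices proves the lemma. ◇

**Theorem 1.** Let $P$ be a polynomial vector field on $\mathbb R^q$ with rational coefficients, and put $W(\xi)=\prod_j(1-\xi_j^2)$. One can compute a unimodal function $g$, a number $\lambda>0$, and an injective linear map $L$ taking $[-1,1]^q$ into $[-1,1]^n$, such that

$$f(L\xi)=\lambda W(\xi)\,LP(\xi).$$

Thus $L$ maps the orbits of $P$ in $(-1,1)^q$ to orbits of the ODE of the cGA, and it maps the origin to the initial configuration.

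**Proof.** Consider the polynomials $P_j(\xi)\prod_{l\ne j}(1-\xi_l^2)$. Introduce $n_0\ge2$ copies of each variable, where $n_0$ exceeds the degree of these polynomials in any one variable. If $i$ is a copy of $\xi_j$, obtain $H_i$ from the $j$th polynomial by replacing each power $\xi_l^e$ by a product of $e$ distinct copies of $\xi_l$, all different from $i$.

Apply Lemma 6. Let $L\xi$ have $u_w=0$ and every copy of $\xi_j$ equal to $\xi_j$. At this configuration the drift of $u_w$ vanishes by (4), and the drift of each copy of $\xi_j$ is $\lambda W(\xi)P_j(\xi)$. ◇

For $P(\xi)=(\xi_2,\frac14-\xi_1)$, the orbit of the initial configuration is periodic.

For a chaotic example, take the Lorenz system with parameters $10$, $28$, $8/3$, which has a strange attractor (Tucker, 2002). It has an absorbing ball of radius 50 about $(0,0,38)$. Writing its state as $(1,1,1)+100\xi$ puts this ball inside $(-1,1)^3$. Four copies of each variable and $d=12$ suffice, so $n=146+12=158$.

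These sets are not attractors of the full ODE. In the coordinates $\operatorname{artanh}u_i$ the vector field is $(h_i)$, which has zero divergence, as for replicator equations with several populations (Hofbauer and Sigmund, 1998). Hence no compact invariant subset of the open cube is asymptotically stable. The noise may eventually destroy the simulation, so its result must be recorded in time.

### 4.3 Convergence Results

Let $P$ be a program, and let $H_i(x)$ be the polynomials in the proof of Theorem 1. From now on, $x$ denotes the part of the configuration that holds the copies. If $i$ is a copy of $\xi_1$, let $J_i(x)$ be another copy of $\xi_1$. Otherwise let $J_i=1$.

We add three *timer* coordinates $y=(y_1,y_2,y_3)$ and consider the system

$$y_1'=(1-y_1^2)(y_2+2y_3),\qquad y_2'=(1-y_2^2)(y_1+2y_3),\qquad y_3'=(1-y_3^2)y_1y_2, \tag{8}$$

$$x_i'=\varepsilon(1-x_i^2)\big[(1-y_3)H_i(x)+y_3J_i(x)\big]. \tag{9}$$

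The rational number $\varepsilon>0$ is chosen below. While $y_3=0$, equation (9) runs the program. When $y_3=1$, it amplifies the sign of the output and sends all other coordinates to 1.

After the factors $1-y_i^2$ and $1-x_i^2$ are removed, the right sides satisfy the hypotheses of Lemma 6. Let $g$ and $\lambda$ be given by that lemma, and put $\beta=\lambda\alpha$.

Let $\sigma_0$ be the first $k$ with $|M(k)|>\alpha^{1/3}$ or $k\ge\alpha^{-5/4}$. By (2), w.h.p. $\sigma_0\ge\alpha^{-5/4}$. The drift of $u_w$ is $O(|u_w|^2)$, so induction in (1) gives
$$|u_w(k)|\le\alpha^{1/3}+O(\alpha^{5/12})\le2\alpha^{1/3}\qquad(k<\sigma_0).$$
Consequently, before $\sigma_0$, an increment of $(y,x)$ is the sum of three terms: $\beta$ times the field (8)–(9), an error $O(\alpha^{5/3})$, and the increment of $M$.

**Lemma 7.** Put $S=y_1+y_2+4y_3$. There are an absolute constant $\delta\in(0,\frac1{10}]$ and a stopping time $k^*$ with $\ell/3\le\beta k^*\le2\ell$ such that, w.h.p.,

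$$|y_3(k)|\le3\alpha^{1/3}+\exp(-\beta(k^*-k))\qquad(k\le k^*), \tag{10}$$

and $y(k^*)$ is within $o(1)$ of the compact set
$$\mathcal K=\{y:\ y_1=y_2,\ y_3\ge0,\ |y|\le\tfrac14,\ |S|\ge\delta/2\}.$$

**Proof.** Put $r=\alpha^{1/2}\ell^{1/4}$. Let $k_1$ be the first $k$ with $|S(k)|\ge r$ or $\beta k\ge\ell$. Set $\rho_k=r(1+\beta)^{\max(k-k_1,0)}$, and let $k^*$ be the last $k$ with $\rho_k\le\delta$. The difference $k^*-k_1$ is deterministic and equals $(\frac12+o(1))\ell/\beta$. This proves the assertions about $k^*$.

Along (8),
$$S'=S+O(|y|^2),\qquad (y_1-y_2)'=-(y_1-y_2)\big[1+y_1y_2+2y_3(y_1+y_2)\big],$$
and $-(y_1-y_2)^2/4\le y_3'\le|y|^2$. Suppose that $k\le k^*$, $k<\sigma_0$, and $|S(j)|\le2\rho_j$ for all $j\le k$. We claim that at time $k$

$$|y_1-y_2|\le5\alpha^{1/3},\qquad-2\alpha^{1/3}\le y_3\le2\alpha^{1/3}+4\rho_k^2,\qquad|y|\le2\rho_k+10\alpha^{1/3}. \tag{11}$$

Assume (11) at earlier times. The bracket above then lies in $[\frac12,\frac32]$. Thus $\zeta=y_1-y_2$ satisfies $\zeta_{j+1}=(1-a_j)\zeta_j+m_{j+1}-m_j$, where $a_j\in[0,1]$, $m_0=0$ and $|m_j|\le(2+o(1))\alpha^{1/3}$. Since $\zeta_{j+1}-m_{j+1}$ is a convex combination of $\zeta_j-m_j$ and $-m_j$, the first bound follows. The second follows by summing the drift of $y_3$ and using $\beta\sum_{j<k}\rho_j^2\le2\ell r^2+\rho_k^2/2$. The third follows from the first two and $|S|\le2\rho_k$.

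Before $\min(k_1,\sigma_0)$, by (11), the expected increment of $S$ is $\beta S+O(\alpha^{5/3})$. By Lemma 1, the expected increment of $S^2$ is at least $\alpha^2-O(r\alpha^{5/3})\ge\alpha^2/2$. Hence
$$E[\min(k_1,\sigma_0)]=O(r^2/\alpha^2)=o(\ell/\beta),$$
and w.h.p. $|S(k_1)|=(1+o(1))r$.

For $k\ge k_1$, solving the linear recursion for $S$ gives

$$\frac r{\rho_k}S(k)=S(k_1)+\widetilde M(k)+\sum_{k_1\le j<k}\frac r{\rho_{j+1}}\big(\beta\,O(|y(j)|^2)+O(\alpha^{5/3})\big).$$

Here $\widetilde M$ is a martingale with second moment $O(\alpha^2/\beta)=o(r^2)$. So w.h.p. $|\widetilde M|\le r/4$ throughout. If (11) holds before time $k$, the sum is at most $C\delta r+o(r)$ in absolute value, with $C$ absolute. Choose $\delta$ so that $C\delta\le1/8$. Induction now gives $0.6\rho_k\le|S(k)|\le2\rho_k$ for $k_1\le k\le k^*$, and (11) for all $k\le k^*$. Both conclusions follow. ◇

**Lemma 8.** Every solution of (8) starting in $\mathcal K$ has $y_3\ge0$, tends to $(1,1,1)$, and satisfies $\int_0^\infty(1-y_3)\,d\tau\le C_0$, where $C_0\ge1$ is an absolute integer.

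**Proof.** The plane $y_1=y_2$ is invariant, and $y_3$ is nondecreasing on it. The solution never reaches the stationary point 0. If $y_1\ge0$ at some time, then $y_1+2y_3$ is positive and nondecreasing afterwards. Hence $y_1\to1$, and then $y_3\to1$.

Suppose instead that $y_1<0$ forever. Then $y_3$ has a positive limit. If this limit is 1, then eventually $(\operatorname{artanh}y_1)'=y_1+2y_3\ge1/2$, a contradiction. If it is less than 1, then $\int y_1^2<\infty$. Since $y_1$ is Lipschitz, it tends to 0, while $y_1'$ tends to a positive limit. This is again a contradiction.

The box $(\frac12,1]^3$ is forward invariant, and $1-y_3$ decays exponentially in it. By compactness, all solutions from $\mathcal K$ enter it by a common time. ◇

**Theorem 2.** From any program $P$ one can compute a unimodal function $g$ and numbers $0<c_1<c_2$ with the following property. Let $\alpha\to0$ along any sequence.

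1. If for each $\alpha$ we have $\xi_1(t)\ge1/4$ on $[c_1\ln\frac1\alpha,\,c_2\ln\frac1\alpha]$, then $\Gamma_g(\alpha)\to1$.
2. If for each $\alpha$ we have $\xi_1(t)\le-1/4$ on that interval, then $\Gamma_g(\alpha)\to0$.

**Proof.** Put $V_i(x)=(1-x_i^2)H_i(x)$. From the coefficients, compute an integer $\Lambda$ that bounds, on the cube, both the Lipschitz constant of $V$ and every $1+|H_i|$. Take $\varepsilon=1/(20\Lambda C_0)$ in the construction above, and put $c_1=\varepsilon(3/4)^q/3$ and $c_2=2\varepsilon$. The signs $\pm$ below refer to the two cases.

*Up to time $k^*$.* Let $\bar x$ solve $\bar x'=\varepsilon V(\bar x)$ with $\bar x(0)=0$. Every copy of $\xi_j$ in $\bar x(\tau)$ equals $\xi_j(t(\tau))$, where $dt/d\tau=\varepsilon W(\xi)\in[\varepsilon(3/4)^q,\varepsilon]$. In particular, $t(\beta k^*)\in[c_1\ell,c_2\ell]$.

Put $e_k=|x(k)-\bar x(\beta k)|$. By (9) and (10), w.h.p. for all $k\le k^*$,

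$$e_k\le O(\ell\alpha^{1/3})+\varepsilon\Lambda\beta\sum_{j<k}\big(e_j+\exp(-\beta(k^*-j))\big).$$

Since $\varepsilon\Lambda\le1/20$ and $\beta k^*\le2\ell$, the discrete Gronwall inequality gives

$$e_{k^*}\le O(\ell\alpha^{1/3-1/10})+\frac\beta{20}\sum_{j<k^*}\exp\big(-\tfrac{19}{20}\beta(k^*-j)\big)\le o(1)+\frac1{19}.$$

Therefore $(y(k^*),x(k^*))$ is w.h.p. within $o(1)$ of the compact set

$$\mathcal C^\pm=\mathcal K\times\{x:\ |x|\le\tfrac58,\ \ \pm x_i\ge\tfrac18\text{ for every copy }i\text{ of }\xi_1\}.$$

*After time $k^*$.* Let $v$ be the vertex of the $(y,x)$ cube that equals $\pm1$ on the copies of $\xi_1$ and 1 elsewhere. Consider a solution of (8)–(9) from $\mathcal C^\pm$. By Lemma 8, the term containing $H_i$ moves $x_i$ by at most $\varepsilon\Lambda C_0=1/20$ in total. While all copies of $\xi_1$ keep their sign, the term containing $J_i$ does not move them toward zero. They therefore satisfy $\pm x_i\ge\frac18-\frac1{20}$ forever.

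Since $y_3\to1$, every bracket in (9) eventually has the sign of $v_i$ and is bounded away from zero. Hence the solution tends to $v$.

Choose $0<b_0<b_1<b_2<1$ so that, on the box $\{\min v_iu_i\ge b_0\}$, each polynomial given to Lemma 6 has the sign of $v_i$ and is bounded away from zero. The box $\{\min v_iu_i>b_2\}$ is then forward invariant. By compactness, all solutions from $\mathcal C^\pm$ lie in it at a common time $\tau_0$. Gronwall's inequality over this fixed time shows that w.h.p. the algorithm satisfies $\min v_iu_i\ge b_1$ at iteration $k^*+\lceil\tau_0/\beta\rceil$.

Before $\sigma_0$, the error in part 2 of Lemma 6 is $o(1)$. Lemma 2, with $\sigma=\sigma_0$, thus shows that w.h.p. $(y,x)$ is absorbed at $v$.

In case 1 we have $v=\mathbf 1$, and by Lemmas 5 and 6 the part $u_w$ also reaches $\mathbf 1$ w.h.p. In case 2 the copies of $\xi_1$ are absorbed at $-1$, so the maximizer is never reached. ◇

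The first consequence is that enlarging the population can turn success into failure infinitely often.

**Theorem 3.** There is a unimodal function $g$ with
$$\liminf_{\alpha\to0}\Gamma_g(\alpha)=0\qquad\text{and}\qquad\limsup_{\alpha\to0}\Gamma_g(\alpha)=1.$$

**Proof.** Let $A=1/(1+t)$, $B=1/(1+\ln(1+t))$ and $\varphi=-\ln B$. Then $A'=-A^2$, $B'=-AB^2$ and $\varphi'=AB$. So $\xi_1=\frac12\sin\varphi$ is the output of a program with auxiliary variables $A$, $B$ and $\cos\varphi$.

On $[c_1\ell,c_2\ell]$ we have $\varphi=\ln\ln\ell+o(1)$ uniformly. As $N$ increases, $\ln\ln\ell$ tends to infinity with increments tending to zero. Each case of Theorem 2 therefore applies along a subsequence. ◇

**Theorem 4.** From a nonconstant polynomial $D$ with integer coefficients one can compute a unimodal function $g$ such that

$$\lim_{\alpha\to0}\Gamma_g(\alpha)=\begin{cases}1&\text{if }D\text{ has an integer zero},\\0&\text{otherwise}.\end{cases}$$

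The same holds with the two limits exchanged.

**Proof.** Let $D$ have $r$ variables and degree $e$. Put $D^*(\eta)=\eta_0^eD(\eta_1/\eta_0,\dots,\eta_r/\eta_0)$, which is a polynomial. Compute an integer polynomial $G\ge2$ such that $G(\eta)\ge2\sum_j|\partial_jD^*(\eta')|$ whenever $|\eta'-\eta|\le1$. A sufficiently large multiple of $(1+\sum\eta_j^2)^e$ will do. For $\eta\in\mathbb R^{r+2}$, define

$$\Phi(\eta)=D^*(\eta)^2+G(\eta)^2\sum_{j=0}^r\sin^2\eta_j+\big((\eta_0-3)^2+\eta_{r+1}^2-1\big)^2.$$

An integer zero $(n_1,\dots,n_r)$ of $D$ gives a zero of $\Phi$ with $\eta_0=\pi$ and $\eta_j=\pi n_j$. Conversely, suppose $\Phi(\eta)<1$, and let $\pi n_j$ be the multiple of $\pi$ nearest to $\eta_j$, for $0\le j\le r$. Then $|\eta_0-3|<\sqrt2$, so $n_0=1$. Also $|\eta_j-\pi n_j|\le2/G(\eta)\le1$. The mean value theorem gives
$$\pi^e|D(n_1,\dots,n_r)|\le|D^*(\eta)|+1<2,$$
so $D$ has an integer zero.

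*Searching for a zero.* Consider the curve $\eta_j(s)=s\sin(s^{2j+1})$, $0\le j\le r+1$. Every point of $\mathbb R^{r+2}$ is a limit point of this curve as $s\to\infty$. Indeed, for large $s$, the coordinate $\eta_j$ can be given any value in a fixed bounded set by increasing $s$ by $O(s^{-2j})$. This changes each earlier coordinate by $O(1/s)$, so the coordinates can be adjusted in turn.

Hence $F(s)=1/(1+\Phi(\eta(s)))$ has upper limit 1 if $D$ has an integer zero. Otherwise $F\le1/2$ for all $s$.

Take as variables $F$, $A=1/(1+s)$, and the sines and cosines of all $s^{2j+1}$ and $\eta_j(s)$. They lie in $[-1,1]$ and are rational at $s=0$. Their derivatives are integer polynomials in these variables and $s$. Change time by $ds/dt=cA^{N_1}$, $s(0)=0$, where $N_1$ is the highest power of $s$ that occurs. Since $sA=1-A$, the system becomes autonomous and polynomial, and $s(t)\to\infty$. Compute a rational $c>0$ so small that $|dF/dt|\le1/100$.

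*Recording the result.* Add the equations

$$B'=-B\big[(1-2B)^2+B(2F-1)\big],\qquad\xi_1'=(1-B)^3-\tfrac12-\xi_1,$$

with $B(0)=1$ and $\xi_1(0)=0$. Then $B$ stays in $(0,1]$ and $\xi_1$ stays in $[-\frac12,\frac12]$, so we have a program.

If $D$ has no integer zero, then $B'\ge0$ at $B=1/2$. So $B\ge1/2$ forever, and $\limsup\xi_1\le-3/8$.

If $D$ has an integer zero, then $F\ge3/4$ on some interval of length 10. The bracket is at least $1/5$ there, so $B$ falls to $e^{-2}<1/4$ or below. The bracket is always at least $(1-B)(1-4B)$. Therefore $B\to0$ and $\xi_1\to1/2$.

Theorem 2 gives the result. Replacing $\xi_1$ by $-\xi_1$ exchanges the limits. ◇

For a function with $\Gamma_g(\alpha)\to1$, let $N(g)$ be the least $N_0$ such that $\Gamma_g(1/(2N))\ge1/2$ for all $N\ge N_0$.

**Corollary 1.**

1. No algorithm decides whether $\Gamma_g(\alpha)$ tends to 1 or to 0, even when $g$ is promised to be unimodal and one of these is promised to hold. Neither of the two classes of unimodal functions is recursively enumerable.
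2. No computable function of $n$ bounds $N(g)$ for all unimodal $g$ on $n$ bits with $\Gamma_g(\alpha)\to1$.

**Proof.** By the Davis–Putnam–Robinson–Matiyasevich theorem, the set of integer polynomials without an integer zero is not recursively enumerable (Matiyasevich, 1993). Part 1 follows from the two versions of Theorem 4.

Suppose that $b(n)$ is a computable bound as in part 2, and let $g$ be obtained from $D$ by the first version. Then $D$ has no integer zero if and only if $\Gamma_g(1/(2N))<1/2$ for some $N\ge b(n)$. Each $\Gamma_g(1/(2N))$ is an absorption probability of a finite Markov chain with rational transition probabilities, so it can be computed exactly. The polynomials without an integer zero would thus be recursively enumerable, a contradiction. ◇

## 5 Conclusion

We have studied the cGA on injective functions with a single local maximum. Its ODE can contain any rational polynomial dynamics, including cycles and chaos. Its success probability can be programmed as a function of the population size and need not have a limit. No sound, effectively axiomatized theory proves its convergence on every function where it converges, and no computable rule supplies a population size for all those functions. Guarantees for the cGA must therefore rest on structure beyond unimodality, such as linearity or monotonicity.

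Our functions are designed for this purpose, and the convergence results concern the final configuration of the algorithm without margins, with $n$ fixed and $\alpha\to0$. They do not address the first time the maximum is sampled. Three questions remain open here. Can the ODE be chaotic on a set of initial configurations of positive volume? Does Theorem 2 have an analogue for the cGA with margins? What is the least number of bits for which the success probability can fail to have a limit?
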